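# THRESHOLD FOR RECOVERING EIGENVECTORS FROM LEVELS IN TIME DEPENDENT GAUSSIAN ORTHOGONAL AND SYMPLECTIC ENSEMBLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study time dependent Gaussian orthogonal, unitary and symplectic ensembles of fixed size $N\ge2$, with a periodic time kernel whose power spectrum is $e^{-2|n|^\gamma}$, $0<\gamma<1$. For $\gamma\ge 3/4$, the motion of a single level during any time interval almost surely determines the whole matrix on that interval, up to a time independent symmetry. For $\gamma<3/4$, all levels at all times fail to determine the eigenvectors even up to such a symmetry, and $N-1$ levels fail to determine the remaining one. The same threshold holds on the real time axis for bounded observation windows.

---

**Introduction** Brézin and Zee calculated wide correlators in a time dependent unitary ensemble [1]. Itoi and Sakamoto obtained them in the orthogonal (GOE) and symplectic (GSE) ensembles, and allowed a general time kernel $K(t)=\sigma^2e^{-u(t)}$ [2]. These correlators involve only the traces ${\rm Tr}\,(z-H(t))^{-1}$, that is, only the levels. The ensemble has further invariants, such as ${\rm Tr}\,H(s)H(t)$, which involve the eigenvectors. We ask for which kernels these are already functions of the level motion.

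For the exponential kernel of Dyson's Brownian motion [3] they are not, because the eigenvectors are driven by a noise independent of the levels (see [4]). For non-Markovian matrix processes, level collisions have been studied [5]. Perruchaud showed, for a differentiable model with $N\ge3$, that the levels and their velocities do not form a Markov process [6]. The closest reconstruction results known to us concern a log-correlated scalar field observed modulo a period [7, 8]. We know of no earlier answer to our question for the smooth kernels treated below.

In this letter we answer it for periodic kernels with power spectrum $e^{-2\phi(|n|)}$, where $\phi$ grows regularly with an exponent $0<\gamma<1$, as specified in (2). The answer depends neither on $N\ge2$ nor on the symmetry class. If $\sum_n\phi'(n)^4=\infty$, one level determines the matrix up to a constant symmetry (Theorem 1). If the sum is finite, the eigenvector frames at finitely many times keep a joint density after conditioning on all levels (Theorem 2). We treat the divergent case in GOE, extend it to GSE, and then treat the convergent case in all ensembles together.

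Three older ideas are used. Our linearization formula is a version of Bony's paralinearization [9] and of the theorem of Chover, Ney and Wainger on subexponential sequences [10]. Reading a variance from the fine structure of one Gaussian path goes back to Lévy and Baxter [11]. Integration by parts along antisymmetric rotations of the noise comes from analysis on path spaces [12].

**Gaussian orthogonal ensemble** Let $V$ be the space of real symmetric $N\times N$ matrices, with $\langle X,Y\rangle={\rm Tr}\,XY$. Up to a normalization, the ensemble of [2] with a $2\pi$-periodic kernel is
$$
H(t)=\sum_{n\in\mathbb Z}\sigma_n\xi_ne^{int},\qquad K(t)=\sum_n\sigma_n^2e^{int},\qquad \sigma_n=e^{-\phi(|n|)}. \tag{1}
$$
Here $\xi_0\in V$ and $\xi_1,\xi_2,\ldots\in V\otimes\mathbb C$ are independent standard Gaussian vectors, and $\xi_{-n}=\bar\xi_n$. All products are extended complex bilinearly. We assume that $\phi:[0,\infty)\to\mathbb R$ is $C^2$ on $(0,\infty)$, with
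$$
\phi'>0,\qquad \lim_{x\to\infty}\frac{x\phi''(x)}{\phi'(x)}=\gamma-1,\qquad 0<\gamma<1. \tag{2}
$$
The main example is $\phi(x)=x^\gamma$. Its kernel is a periodized stable density, so it is positive and has the form $\sigma^2e^{-u(t)}$.

Integration of (2) and l'Hôpital's rule give $\phi'(x)=x^{\gamma-1+o(1)}$, $x\phi'(x)/\phi(x)\to\gamma$ and $\phi(cx)/\phi(x)\to c^\gamma$. Both $\phi'(x)$ and $\phi(x)/x$ eventually decrease, and $\phi''=o(\phi'^2)$. Put
$$
\epsilon_n={\rm sgn}(n)\,\phi'(|n|),\qquad \epsilon_0=0,\qquad \kappa=(1-\gamma)/2,\qquad \langle n\rangle=1+|n|.
$$
As $|n|\to\infty$, Taylor's formula gives, uniformly in $|l|\le3|n|^\kappa$,
$$
\rho_{n,l}\equiv\frac{\sigma_{n-l}}{\sigma_n}=1+l\epsilon_n+\tfrac12l^2\epsilon_n^2(1+o(1)),\qquad \epsilon_{n-l}=\epsilon_n+O(|l|\epsilon_n^2). \tag{3}
$$
Write $w_{n,m}=\xi_n\otimes\xi_{-m}-\delta_{nm}\mathbf 1$. For any shift $l$ and any deterministic coefficients $d_n$, the two Wick contractions give
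$$
\mathbb E\Big|\sum_nd_nw_{n,n-l}\Big|^2\le C\sum_n|d_n|^2, \tag{4}
$$
where $C$ depends only on $\dim V$.

Almost surely $|\xi_n|=O(\log|n|)$, so $H$ is smooth. Fix an open arc $I$ of the time circle. The following also hold almost surely.

- (G1) The spectrum of $H(t)$ is simple for every $t$.
- (G2) The derivatives $H^{(j)}(t)$, $0\le j\le\dim V$, span $V$ for every $t$.
- (G3) No nonzero polynomial on $V$ vanishes on $H(I)$.

Indeed, since every $\sigma_n$ is positive, any finite family of distinct variables $H^{(j)}(t_k)$ has a bounded joint density. The sets excluded in (G1) and (G2) are algebraic of codimension at least two (see [13] for the first). A bounded part of such a set has an $\eta$-neighbourhood of volume $O(\eta^2)$. A union bound over a time grid of mesh $\eta$ shows that the smooth path misses it. For (G3), the determinant evaluating a basis of the polynomials of bounded degree at equally many points $H(t_k)$, $t_k\in I$, is almost surely nonzero.

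We denote the levels by $\lambda_1<\dots<\lambda_N$ and the spectral projectors by $P_j$. They are analytic functions of a matrix with simple spectrum, and
$$
\nabla\lambda_j=P_j,\qquad P_j'(H)X=\sum_{k\ne j}\frac{P_kXP_j+P_jXP_k}{\lambda_j-\lambda_k}. \tag{5}
$$

We first calculate the high Fourier modes of a nonlinear function of the path. Call a periodic vector valued function $x$ *tame* if $|\hat x(n)|\le C\langle n\rangle^C\sigma_n$ for some $C$. Let $F$ be holomorphic near a compact set containing the range of a tame $x$. We claim that, for every $q$,
$$
\widehat{F(x)}(n)=\sum_{|l|\le|n|^\kappa}\widehat{F'(x)}(l)\,\hat x(n-l)+O(\sigma_n\langle n\rangle^{-q}), \tag{6}
$$
uniformly over all $x$ with the same compact set and the same constant $C$.

By symmetry take $n>0$ large. Let $\delta=(1+\gamma)/2$ and $\tau=\delta^\gamma$, so that $\tau>\delta>\max(\gamma,\frac12)$. Choose $\eta>0$ with $(1+\eta)\delta^{1-\gamma}<1-\eta$ and $1+\eta<2\tau$. Let $x_n$ be the part of $x$ with frequencies $|m|\le\delta n$. Then $\|x-x_n\|_\infty\le\sigma_n^{\tau-o(1)}$.

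Put $y=(1+\eta)\phi(n)/n$. Since $\phi(m)/m$ eventually decreases, $my\le(1-\eta)\phi(m)$ for $m_0\le m\le\delta n$, with $m_0$ fixed. Since also $y\to0$, dominated convergence gives
$$
\sup_{t,\ |s|\le y}|x_n(t+is)-x(t)|\to0 .
$$
Thus $F(x_n)$ and $F'(x_n)$ are bounded and holomorphic in this strip, and their $n$th coefficients are $O(e^{-ny})=O(\sigma_n^{1+\eta})$. In particular $|\widehat{F'(x)}(l)|\le\sigma_l^{\tau-o(1)}$ as $|l|\to\infty$. Expanding $F(x_n)$ to first order about $x$, we get
$$
\widehat{F(x)}(n)=\sum_{|m|>\delta n}\widehat{F'(x)}(n-m)\,\hat x(m)+O(\sigma_n^{1+\eta}).
$$
If $\delta n<|m|<n$, then $r=n-|m|$ is at most $\min(\delta n,|n-m|)$, and
$$
\phi(n)-\phi(|m|)\le r\phi'(\delta n)\le C+\delta\phi(r).
$$
Hence $\sigma_m\le C\sigma_n\sigma_{n-m}^{-\delta}$, which is also true for $|m|\ge n$. The $m$th term of the sum is therefore at most $Cn^C\sigma_n\sigma_{n-m}^{(\tau-\delta)/2}$. The terms with $|n-m|>n^\kappa$ are negligible, and (6) follows.

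Now suppose that
$$
\sum_{n\ge1}\epsilon_n^4=\infty, \tag{7}
$$
which forces $\gamma\ge3/4$. Choose one level $\lambda_*$, and let $\mathcal F$ be the completed $\sigma$-field generated by $\lambda_*(t)$, $t\in I$. We call a process *known* if its values on $I$ are $\mathcal F$-measurable.

Consider a known process $f=F(H,\dot H,\dots,H^{(k)})$, where $F$ is real analytic wherever its first argument has simple spectrum. Its *top gradient* $A(t)\in V$ is the gradient of $F$ in the last argument. Let $g$ be a second such process, of any order, with top gradient $B$. We shall show that
$$
\langle A,B\rangle,\quad\langle\dot A,B\rangle,\quad\langle A,\dot B\rangle,\quad\langle\dot A,\dot B\rangle\quad\text{are known.} \tag{8}
$$

Take real Gevrey functions $\psi_1,\psi_2$ supported in $I$, with $\psi_2=1$ near the support of $\psi_1$. We choose them with Fourier coefficients $O(e^{-|n|^{\gamma'}})$ for some $\gamma<\gamma'<1$. Put $\alpha=\psi_1A$ and $\beta=\psi_2B$.

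Apply (6) to $x=(\psi_1,H,\dots,H^{(k)})$. The high modes of $\psi_1$ are negligible, and each lower derivative of $H$ is smaller by a factor $1/n$. Hence, almost surely,
$$
Y_n\equiv\frac{\widehat{\psi_1f}(n)}{(in)^k\sigma_n}=\sum_{|l|\le n^\kappa}\rho_{n,l}\langle\hat\alpha(l),\xi_{n-l}\rangle+O(n^{-1}\log n).
$$
Define $Y_n'$ in the same way from $\psi_2g$. Both are $\mathcal F$-measurable. Since $n^{-1}\log^2n=o(\epsilon_n^2)$, (3) gives
$$
Y_n\overline{Y_n'}=c_0+2c_1\epsilon_n+2c_2\epsilon_n^2+o(\epsilon_n^2)+W_n, \tag{9}
$$
where
$$
c_j=\sum_ll^j\langle\hat\alpha(l),\hat\beta(-l)\rangle,\qquad
W_n=\sum_{|l|,|l'|\le n^\kappa}\rho_{n,l}\rho_{n,l'}\langle\hat\alpha(l)\otimes\hat\beta(-l'),w_{n-l,n-l'}\rangle .
$$
For $j=0,1,2$, the sums $s_j=\sum_{n=1}^L\epsilon_n^{2j}$ diverge as $L\to\infty$, by (7).

The coefficients $\hat\alpha,\hat\beta$ depend on all the modes $\xi$, but they do not depend on $n$. We may therefore sum over $n$ first:
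$$
\Big|\sum_{n\le L}\epsilon_n^jW_n\Big|\le C(H)\sum_{l,l'}\frac{1}{\langle l\rangle^2\langle l'\rangle^2}\Big|\sum_{n\le L,\ n^\kappa\ge|l|,|l'|}\epsilon_n^j\rho_{n,l}\rho_{n,l'}w_{n-l,n-l'}\Big| .
$$
Here $C(H)$ is almost surely finite. By (4), the sum which it multiplies has mean $O(s_j^{1/2})$. Consequently, in probability,
$$
\frac1{s_0}\sum_{n\le L}Y_n\overline{Y'_n}\to c_0,\qquad
\frac1{s_1}\sum_{n\le L}\epsilon_n(Y_n\overline{Y'_n}-c_0)\to2c_1,
$$
$$
\frac1{s_2}\sum_{n\le L}\epsilon_n^2(Y_n\overline{Y'_n}-c_0-2c_1\epsilon_n)\to2c_2 .
$$
So $c_0,c_1,c_2$ are $\mathcal F$-measurable. Parseval's identity reads
$$
2\pi c_0=\int\psi_1\langle A,B\rangle,\qquad
2\pi ic_1=\int\big(\dot\psi_1\langle A,B\rangle+\psi_1\langle\dot A,B\rangle\big),
$$
$$
2\pi c_2=\int\big(\dot\psi_1\langle A,\dot B\rangle+\psi_1\langle\dot A,\dot B\rangle\big).
$$
We let $\psi_1$ run through approximate identities, and also exchange $f$ and $g$. This gives the four processes in (8) in turn.

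Next we iterate (8). The top gradient of $\lambda_*$ is $P_*$. For $j\ne*$ put $g_j=\lambda_*-\lambda_j$ and $X_j=P_j\dot HP_*+P_*\dot HP_j$. The $X_j$ are the projections of $\dot H$ on mutually orthogonal subspaces, and $\dot P_*=\sum_jX_j/g_j$. Define
$$
Q_r=\sum_{j\ne*}|X_j|^2g_j^{-r}.
$$
By (8), $Q_2=|\dot P_*|^2$ is known. The top gradient of $Q_r$ is $2\sum_jX_jg_j^{-r}$, and its inner product with $\dot P_*$ is $2Q_{r+1}$. Therefore every $Q_r$ with $r\ge2$ is known.

These are the moments of a measure with atoms at $1/g_j$ and weights $|X_j|^2g_j^{-2}$. At a fixed time the weights are almost surely positive, so the moments determine the atoms. Thus all levels are known.

In particular $|H|^2$ is known. The top gradient of $|H^{(k)}|^2$ is $2H^{(k)}$. Induction with (8) shows that every $|H^{(k)}|^2$ is known, and then so is every $\langle H^{(j)},H^{(k)}\rangle$.

Outside one null set, (G1)–(G3) hold, and these countably many known processes at rational times in $I$ are Borel functions of $\lambda_*|_I$. Let $H,\tilde H$ be two paths outside that set with the same $\lambda_*$ on $I$. By continuity they have the same spectra and the same Gram matrices of derivatives throughout $I$.

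By (G2) there is a smooth family of isometries $U(t)$ of $V$ with $UH^{(j)}=\tilde H^{(j)}$ for all $j$. Differentiation gives $\dot UH^{(j)}=0$, so $U$ is constant. By (G3), ${\rm Tr}\,(UX)^3={\rm Tr}\,X^3$ on all of $V$. The gradient of this identity gives
$$
(UX)^2=U(X^2). \tag{10}
$$
So $U$ is an automorphism of the Jordan algebra $V$. For real symmetric matrices these are the maps $X\mapsto OXO^T$ with $O$ orthogonal [14]. Hence $\tilde H(t)=OH(t)O^T$ on $I$, with $O$ independent of time.

**Gaussian symplectic ensemble** Now let $V$ be the real vector space of quaternion Hermitian $N\times N$ matrices. We take ${\rm Tr}$ to be half the trace of the $2N\times2N$ complex representative, and count each Kramers doublet as one level. The ensemble is again (1), where $i$ is an auxiliary scalar commuting with all matrix entries.

Formula (5) follows from the contour integral for $P_j$ in the complex representation. The degenerate matrices have codimension five, so (G1) holds. No other step leading to (10) depended on the entries being real. The same is true for complex Hermitian matrices (GUE), where the codimension is three.

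Only the list of automorphisms changes [14]. In GSE they are the conjugations by quaternion unitary matrices, possibly composed, when $N=2$, with $X\mapsto({\rm Tr}\,X)\mathbf 1-X$. In GUE they are the unitary conjugations, possibly composed with transposition. We call these maps, and the orthogonal conjugations in GOE, the *symmetries* of the ensemble. We have proved the following.

**Theorem 1.** *Consider GOE, GUE or GSE with $N\ge2$ and a kernel (1) satisfying (2) and $\sum_n\phi'(n)^4=\infty$. Fix one level and an open arc $I$. There is a set of paths of probability one with the following property. If two of its paths $H,\tilde H$ agree in that level on $I$, then $\tilde H(t)=UH(t)$ on $I$ for a time independent symmetry $U$.*

The symmetries preserve the levels and the law of $H$, so this ambiguity cannot be removed. Invariants such as ${\rm Tr}\,H(s)H(t)$ and the overlaps ${\rm Tr}\,P_j(s)P_k(t)$, for $s,t\in I$, are determined by the one level.

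**Conditional law below the threshold** We treat the three ensembles together, and assume
$$
\sum_n\epsilon_n^4<\infty. \tag{11}
$$
Let $G$ be the orthogonal, unitary or quaternion unitary group, with Lie algebra $\mathfrak g$. Let ${\rm Fl}$ be the manifold of frames $(P_1,\dots,P_N)$. Fix a set $J\subset\{1,\dots,N\}$ of observed levels and distinct points $t_1,\dots,t_p$ of the time circle. We study
$$
\mathbf y=\big(\text{the frames at }t_1,\dots,t_p;\ \lambda_j(t_k),\ j\notin J\big)\in{\rm Fl}^p\times\mathbb R^{p(N-|J|)} .
$$
The group $\mathcal G=G^p\times\mathbb R^{p(N-|J|)}$ acts transitively on this space. Fix a generator $\mathcal X=(\theta_k,\mu_{jk})$ of the action.

Choose real trigonometric polynomials with $\ell_k(t_{k'})=\delta_{kk'}$, and put $\mu_j=\sum_k\mu_{jk}\ell_k$. We vary $H$ in the direction
$$
Z=[\Theta,H]+\sum_{j\notin J}\mu_jP_j,\qquad \Theta(t)\in\mathfrak g,\qquad\Theta(t_k)=\theta_k. \tag{12}
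$$
This variation fixes the observed levels at all times and moves $\mathbf y$ by $\mathcal X$. We shall choose $\Theta$, depending on $H$, so that we can integrate by parts along $Z$.

First we localize. The quantity
$$
\mathcal N=\sum_n\langle n\rangle^{-2}|\xi_n|^2+\int_0^{2\pi}\prod_{j<k}(\lambda_j-\lambda_k)^{-2}\,dt
$$
is almost surely finite. Fix $M$ and let $\Omega=\{\mathcal N<3M\}$. On $\Omega$ we have $|\xi_n|\le C\langle n\rangle$, so the discriminant of $H(t)$ is uniformly Lipschitz in $t$. The bound on the integral then keeps the discriminant away from zero. Thus $H(t)$ stays in a fixed compact set of matrices with simple spectrum.

Let $\Omega'$ consist of the sequences $\xi+\xi'$ with $\xi\in\Omega$ and arbitrary complex $\xi'$ satisfying $|\xi'_n|<\eta_0\langle n\rangle^3$. For small $\eta_0$, the paths from $\Omega'$ are uniformly tame and stay in a compact set near which $\lambda_j$ and $P_j$ are holomorphic. The constants below may depend on $M$, $\mathcal X$ and the times $t_k$.

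At each time we define the linear maps
$$
\Pi X=\sum_jP_jXP_j,\qquad RX=\sum_{j\ne k}\frac{P_jXP_k}{\lambda_k-\lambda_j},\qquad h\theta=[\theta,H],
$$
$$
aX=[\Theta,X],\qquad b=R\dot a(1+\Pi),\qquad v=\sum_{j\notin J}\mu_jP_j'(H).
$$
Here $R:V\to\mathfrak g$ and $h:\mathfrak g\to V$ satisfy $hR=1-\Pi$. By (5), $\Pi v=0$, so $hRv=v$.

The map $a$ is antisymmetric, and $\Pi$ is the orthogonal projection on the span of the $P_j$. Since $P_k[\dot\Theta,P_j]P_k=0$, we have $\Pi\dot a\Pi=0$. It follows that
$$
S\equiv hb-\dot a=\dot a\Pi-\Pi\dot a\quad\text{is symmetric.} \tag{13}
$$
This identity will cancel the terms of first order in $\epsilon_n$.

We determine $\Theta$ by the equations
$$
\Theta=\Psi+\sum_k(\theta_k-\Psi(t_k))\ell_k,\qquad
\hat\Psi(n)=\mathbf 1_{|n|>n_0}\sum_{|l|\le|n|^\kappa}\big(i\epsilon_n\hat b(l)-\widehat{Rv}(l)\big)\hat H(n-l). \tag{14}
$$
They are affine in $\Theta$. Since $|\hat b(l)|\le C\|\Theta\|_{C^1}$, the linear part has norm at most $C\sum_{|n|>n_0}\langle n\rangle^5\sigma_n$ on $C^1$, uniformly on $\Omega'$. Choose $n_0$ so that this is below $1/2$.

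The Neumann series gives a solution which is bounded in $C^1$, holomorphic in any finite set of modes, and $\mathfrak g$-valued on $\Omega$. By (14) it is uniformly tame, and $\Theta(t_k)=\theta_k$. In particular the Fourier coefficients of $a,b,h,v,Rv$ decrease faster than every power, uniformly on $\Omega'$.

Now apply (6) to (12):
$$
\hat Z(n)=\sum_{|l|\le|n|^\kappa}\Big((\hat a(l)+\hat v(l))\hat H(n-l)+\hat h(l)\hat\Theta(n-l)\Big)+O(\sigma_n\langle n\rangle^{-q}).
$$
Insert (14). The two sums containing $v$ cancel by $hRv=v$, except for their different cutoffs. Both index sets contain $|l|,|l'|\le|n|^\kappa/2$ and lie in $|l+l'|\le3|n|^\kappa$, so the difference is absorbed in the error. For $\zeta_n=\hat Z(n)/\sigma_n$ we obtain
$$
\zeta_n=\sum_{l}\rho_{n,l}\hat a(l)\xi_{n-l}+\sum_{l,l'}i\epsilon_{n-l}\rho_{n,l+l'}\hat h(l)\hat b(l')\xi_{n-l-l'}+r_n. \tag{15}
$$
The sums run over $|l|\le|n|^\kappa$ and $|l'|\le|n-l|^\kappa$. The remainder $r_n$ is holomorphic and $O(\langle n\rangle^{-q})$ on $\Omega'$, for every $q$.

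Let the index $\nu$ stand for $l$ or $(l,l')$. Correspondingly, let $T_\nu$ be $\hat a(l)$ or $\hat h(l)\hat b(l')$, and let $l_\nu$ be $l$ or $l+l'$. Then $|T_\nu|\le C_q\langle\nu\rangle^{-q}$ on $\Omega'$. With $\bar\epsilon=(\epsilon_n+\epsilon_m)/2$ and $l=n-m$, define
$$
\mathsf A_{nm}=(1+l\bar\epsilon)\hat a(l)+i\bar\epsilon\,\widehat{hb}(l)=\hat a(l)+i\bar\epsilon\,\hat S(l).
$$
Since $\epsilon_{-n}=-\epsilon_n$, (13) gives
$$
\mathsf A_{-m,-n}=-\mathsf A_{nm}^T. \tag{16}
$$
We can now rewrite (15) as
$$
\zeta_n=\sum_m\mathsf A_{nm}\xi_m+\sum_\nu d_{n,\nu}T_\nu\xi_{n-l_\nu}+r_n,\qquad
|d_{n,\nu}|\le C\langle\nu\rangle^C(\epsilon_n^2+\langle n\rangle^{-1}), \tag{17}
$$
with deterministic $d_{n,\nu}$. Inside the cutoffs the bound follows from (3). Outside them we use $|d_{n,\nu}|\le C\langle\nu\rangle$ and $\langle\nu\rangle\ge c\langle n\rangle^\kappa$.

The truncated variation $\partial_L=\sum_{|n|\le L}\zeta_n\cdot\partial/\partial\xi_n$ has the Gaussian divergence
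$$
\Delta_L=\sum_{|n|\le L}\Big(\langle\xi_{-n},\zeta_n\rangle-{\rm tr}\,\frac{\partial\zeta_n}{\partial\xi_n}\Big).
$$
We estimate it on $\Omega$ in three parts.

(i) Cauchy's estimate on $\Omega'$ gives $|\partial T_\nu/\partial\xi_n|\le C_q\langle\nu\rangle^{-q}\langle n\rangle^{-3}$. Also $|\xi_{n-l_\nu}|\le C\langle n\rangle\langle\nu\rangle$ on $\Omega$. So the terms in which the derivative falls on a coefficient $T_\nu$ in (15) have a bounded sum. The same is true of the terms containing $r_n$ or its derivative. In the remaining terms we may treat $T_\nu$ and $\mathsf A_{nm}$ as constants when differentiating.

(ii) By (16), both $\sum_{|n|,|m|\le L}\langle\xi_{-n},\mathsf A_{nm}\xi_m\rangle$ and $\sum_{|n|\le L}{\rm tr}\,\mathsf A_{nn}$ vanish. What is left from $\mathsf A$ is at most
$$
C\sum_{|n|\le L<|m|}\langle n-m\rangle^{-3}|\xi_n||\xi_m|,
$$
and its mean is bounded independently of $L$.

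(iii) The second sum in (17) contributes at most
$$
C_q\sum_\nu\langle\nu\rangle^{-q}\Big|\sum_{|n|\le L}d_{n,\nu}w_{n-l_\nu,n}\Big| .
$$
For large $q$, (4) bounds its mean by $C\big(\sum_n(\epsilon_n^4+\langle n\rangle^{-2})\big)^{1/2}$. This is finite by (11).

Together these give
$$
\sup_L\mathbb E\,[\mathbf 1_\Omega|\Delta_L|]<\infty. \tag{18}
$$

Let $\chi=\chi_0(\mathcal N/M)$, where $0\le\chi_0\le1$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty]$. With the modes $|n|>L$ frozen, $\chi$ is a smooth function of the other modes, with compact support inside $\Omega$. On $\Omega$ we have
$$
|\partial_L\mathcal N|\le C+2\sum_n\langle n\rangle^{-2}|\xi_n||\zeta_n|,\qquad
|\zeta_n|\le C+C\sum_\nu\langle\nu\rangle^{-3}|\xi_{n-l_\nu}|,
$$
so $\mathbb E|\partial_L\chi|$ is also bounded in $L$.

Let $\Phi$ be a smooth compactly supported function of $\mathbf y$ and of finitely many values of the observed levels. Finite dimensional integration by parts gives
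$$
\mathbb E[\chi\,\partial_L\Phi]=\mathbb E[\Phi\,(\chi\Delta_L-\partial_L\chi)].
$$
The Fourier series of $Z$ converges uniformly on $\Omega$, so $\partial_L\Phi\to\mathcal X\Phi$ boundedly, by (12). Therefore
$$
|\mathbb E[\chi\,\mathcal X\Phi]|\le C\|\Phi\|_\infty. \tag{19}
$$
The constant does not depend on $\Phi$, or on how many observed values it involves.

Let $\pi$ be the image of $\chi\,\mathbb P$ under $H\mapsto((\lambda_j(\cdot))_{j\in J},\mathbf y)$. The functions $\Phi$ determine the total variation norm, so integrating (19) along the flow gives $\|e^{s\mathcal X}\pi-\pi\|\le C|s|$. Using a basis of generators, we find that $\|g\pi-\pi\|\to0$ as $g\to1$ in $\mathcal G$.

Suppose a set $E$ is null for the product of the law of the observed levels and the invariant measure in $\mathbf y$. Transitivity and Fubini's theorem give $(g\pi)(E)=0$ for almost every $g$. Continuity at $g=1$ gives $\pi(E)=0$. Letting $M\to\infty$, we obtain the converse of Theorem 1.

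**Theorem 2.** *Consider GOE, GUE or GSE with $N\ge2$ and a kernel (1) satisfying (2) and $\sum_n\phi'(n)^4<\infty$. Condition on the complete paths of any fixed set of levels. At any fixed distinct points $t_1,\dots,t_p$ of the time circle, the eigenvector frames and the remaining levels almost surely have a joint conditional density with respect to invariant and Lebesgue measure.*

When all levels are given, ${\rm Tr}\,H(t_1)H(t_2)$ is a nonconstant analytic function on the connected manifold ${\rm Fl}^2$. Its conditional law therefore has no atoms, and reconstruction up to a symmetry fails. For $\phi(x)=x^\gamma$ the series is $\gamma^4\sum n^{4\gamma-4}$, which diverges exactly when $\gamma\ge3/4$.

**Real time axis** Finally we remove the periodicity in the main example. Let
$$
K_0(t)=\int_{\mathbb R}\sigma(\omega)^2e^{i\omega t}d\omega,\qquad\sigma(\omega)=e^{-c|\omega|^\gamma},\qquad c>0,\quad0<\gamma<1, \tag{20}
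$$
and let $I$ be a bounded open interval. After rescaling time we may assume $|I|<2\pi$. The periodization $K(t)=\sum_jK_0(t+2\pi j)$ is the kernel (1) with $\phi(x)=cx^\gamma$.

By the Feldman–Hájek theorem [15], two centred Gaussian laws are equivalent if their covariance forms define equivalent norms and differ by a Hilbert–Schmidt form. For test functions $f$ supported in $I$, with $\hat f$ now the Fourier integral, our forms are $\int|\hat f|^2\sigma^2$ and $\sum_n|\hat f(n)|^2\sigma(n)^2$.

Take a Gevrey cutoff $\psi$ as before, equal to $1$ on $I$ and supported in an interval shorter than $2\pi$. The identity $f=\psi f$ gives
$$
2\pi\hat f(\omega)=\sum_n\hat f(n)\hat\psi(\omega-n),\qquad2\pi\hat f(n)=\int\hat f(\omega)\hat\psi(n-\omega)\,d\omega .
$$
Since $(\sigma(\omega)/\sigma(n))^{\pm1}\le e^{c|\omega-n|^\gamma}$, Schur's test shows that the norms are equivalent.

For $t>0$ the stable density has a convergent expansion $K_0(t)=\sum_{k\ge1}a_kt^{-1-k\gamma}$ [16]. Hence $K-K_0$ is analytic on $(-2\pi,2\pi)$. So $D(s,t)=\psi(s)\psi(t)(K-K_0)(s-t)$ lies in the same Gevrey class as $\psi$, and
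$$
\iint|\hat D(\omega,\omega')|^2\sigma(\omega)^{-2}\sigma(\omega')^{-2}\,d\omega\,d\omega'<\infty .
$$
This is the Hilbert–Schmidt condition. The two laws of $H|_I$ thus have the same null sets, and both theorems transfer.

**Theorem 3.** *Consider GOE, GUE or GSE with $N\ge2$ and the kernel (20), and let $I$ be a bounded open interval. If $3/4\le\gamma<1$, the conclusion of Theorem 1 holds on $I$. If $0<\gamma<3/4$, the conclusion of Theorem 2 holds for levels observed on $I$ and distinct times $t_k\in I$.*

Within the class (2), the level motion described by the correlators of [2] thus contains the whole matrix motion, up to a symmetry, exactly when $\sum_n\phi'(n)^4$ diverges. The reconstruction uses exact observation at fixed $N$, and we make no claim about its stability under noise. Analytic kernels, $\gamma\ge1$, lie outside the linearization formula (6), and we leave that case open.

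**References**

[1] E. Brézin and A. Zee, Phys. Rev. E 49 (1994) 2588.

[2] C. Itoi and Y. Sakamoto, cond-mat/9702156.

[3] F. J. Dyson, J. Math. Phys. 3 (1962) 1191.

[4] R. Allez, J. Bun and J.-P. Bouchaud, arXiv:1412.7108, Section 2.

[5] D. Nualart and V. Pérez-Abreu, arXiv:1401.6584; A. Jaramillo and D. Nualart, arXiv:1802.05410.

[6] P. Perruchaud, arXiv:2101.10426.

[7] J. Aru and J. Junnila, arXiv:2006.05917.

[8] C. Garban and A. Sepúlveda, arXiv:2002.12284.

[9] J.-M. Bony, Ann. Sci. École Norm. Sup. 14 (1981) 209.

[10] J. Chover, P. Ney and S. Wainger, J. Analyse Math. 26 (1973) 255.

[11] G. Baxter, Proc. Amer. Math. Soc. 7 (1956) 522.

[12] B. K. Driver, J. Funct. Anal. 110 (1992) 272; A. B. Cruzeiro and P. Malliavin, J. Funct. Anal. 139 (1996) 119.

[13] J. von Neumann and E. Wigner, Phys. Z. 30 (1929) 467.

[14] N. Jacobson, *Structure and Representations of Jordan Algebras* (AMS, 1968); see also V. Bargmann, J. Math. Phys. 5 (1964) 862.

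[15] V. I. Bogachev, *Gaussian Measures* (AMS, 1998).

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, Section XVII.6.
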